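# How Few Covariates Suffice? Semi-supervised Inference for a Sparse Regression Coefficient under Planned Block-wise Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference for one coefficient of an $s$-sparse linear model when at most $d$ of the $p$ covariates can be measured on each of $n$ labelled subjects. A complete unlabelled sample may be used to decide which ones. The data are sub-Gaussian, and the covariance matrix has eigenvalues bounded away from zero and infinity but no other structure. Suppose that $p\ge nd$, that $n\gtrsim\log^2(nd)$, and that the unlabelled sample has size at least of order $nd\log(pnd)$. We show that the minimax squared error over all measurement designs, including adaptive ones, is of order
$$\frac1n+\inf_{k=0,1,2,\dots}s^{k/2}(nd)^{-k/(k+1)},$$
up to multiplying $s$ by a power of $\log(nd)$. This rate does not involve $p$ and has infinitely many phases. Under the same conditions, if $\log\log n\ll\log s\ll\log n$, then root-$n$ inference requires, and is possible with, $\exp\{(1+o(1))\sqrt{2\log s\log n}\}$ covariates per labelled subject. The procedure uses no imputation, and it needs no sparsity of the precision matrix or of the projection coefficients.

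**Keywords:** block-missing data, confidence intervals, minimax rates, planned missingness, semi-supervised inference

## 1. Introduction

Studies that combine several kinds of measurement can seldom afford all of them for every participant. The labelled subjects then fall into groups, and each group lacks a block of covariates. Often there is also a large unlabelled sample, such as an earlier cohort or a genetic reference panel, in which all covariates were recorded.

Song, Lin and Zhou (2024) showed that such a sample permits root-$n$ inference for a coefficient in a high-dimensional linear model, without imputation and without a complete labelled case. They assume that a fixed number of groups together observe every covariate. They also assume sparsity of the regression vector, of the precision matrix, and of the coefficients obtained by projecting the response on each observed block. Inference with incomplete or summary data has also been studied by Wang et al. (2019), Xue et al. (2021), Li et al. (2022) and Long et al. (2026). For estimating the whole vector, Yu et al. (2020) gave an imputation-free method and Risebrow and Berrett (2026) derived minimax rates. In these works the missingness pattern is given, and every covariate is observed together with the response.

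When cost is the reason for missingness, one also wants to know how much may be left missing. Split questionnaires (Raghunathan and Grizzle, 1995) and budgeted data collection (Carneiro et al., 2020; Mareis and Drton, 2026) treat related design questions in other models. Learning with limited attribute observation (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012; Murata and Suzuki, 2018) uses the same measurement constraint as we do. Its target is the whole predictor, and its sample size bounds grow polynomially with $p$. Eftekhari et al. (2020) use unlabelled data to plan a study of one coefficient, but they select subjects whose covariates are all known. To our knowledge, the number of covariates needed to adjust one coefficient for all the others has not been determined when their dependence is unstructured.

This paper answers that question for sub-Gaussian data with a well-conditioned covariance matrix. Let $B=nd$ be the total number of labelled covariate measurements. Our upper bounds assume $n\gtrsim\log^2B$ and an unlabelled sample of size $N\gtrsim B\log(pB)$. Our lower bounds hold even when the covariance matrix is known.

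The two bounds agree, up to logarithmic factors in $s$, whenever $p\ge B$. This includes every case in which the budget is too small to measure each covariate once. Apart from the parametric term $n^{-1/2}$, the optimal root mean squared error is then as follows.

| Budget | Error |
|---|---|
| $B\le s$ | $1$ |
| $s\le B\le s^3$ | $s^{1/4}B^{-1/4}$ |
| $s^3\le B\le s^6$ | $s^{1/2}B^{-1/3}$ |
| $s^{k(k+1)/2}\le B\le s^{(k+1)(k+2)/2}$ | $s^{k/4}B^{-k/(2k+2)}$ |

Under these conditions we obtain three conclusions.

1. If $s=n^{o(1)}$, then $n^{o(1)}$ covariates per subject give root-$n$ confidence intervals, however large $p$ is. With patterns fixed before any data are seen and $s\ge2$, a constant fraction of all $p$ covariates is needed.
2. No fixed power of $s\log n$ covariates per subject suffices in general.
3. Adapting the design to earlier labelled observations does not improve the rate, beyond the logarithmic factors above.

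Several ingredients are borrowed. The use of projection coefficients in place of imputation follows Song et al. (2024), and the last step is a debiasing step in the sense of Zhang and Zhang (2014) and van de Geer et al. (2014). Controlling omitted-variable bias through the covariates that predict the one of interest appears in Belloni et al. (2014) and Armstrong et al. (2020). We also use forward selection (Barron et al., 2008), constraints of Dantzig type (Candès and Tao, 2007), and an averaging argument from adaptive sensing (Arias-Castro et al., 2013).

The new ingredients are a multiscale design with its error inequality (Lemma 10) and a covariance matrix in which successive layers of confounders conceal one another (Lemma 13). The latter is built from the Ramanujan graphs of Marcus et al. (2018).

Section 2 presents the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

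## 2. Model and Methodology

### 2.1 Model and Data Description

Let
$$Y=X^\top\beta^\star+\epsilon,\qquad \mathbb E(X\epsilon)=0,\qquad X\in\mathbb R^p. \tag{1}$$
Put $\Sigma=\mathbb E(XX^\top)$ and $S=\mathbb E(XY)=\Sigma\beta^\star$. We write $\|\cdot\|$ for the Euclidean or operator norm, $e_l$ for the $l$-th unit vector, and $[p]=\{1,\dots,p\}$. Fix $\kappa>1$. The class $\mathcal P(s)$ consists of the laws (1) that satisfy:

(A1) $\|\beta^\star\|_0\le s$;

(A2) the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;

(A3) $\|Y\|_{\psi_2}\le2$, and $\|w^\top X\|_{\psi_2}\le2\kappa\|w\|$ for all $w$.

Here $\|W\|_{\psi_q}=\inf\{t>0:\mathbb E\exp(|W/t|^q)\le2\}$. These conditions give $\mathbb EY^2\le4$ and hence $\|\beta^\star\|\le2\sqrt\kappa$.

There are $n+N$ independent subjects with this law. The unlabelled sample $\mathcal U$ contains the full covariate vectors of $N$ of them, and $\widehat\Sigma$ is its second moment matrix. Labelled subject $i$ reveals $Y_i$ and the covariates in a set $\mathcal I_i$ with $|\mathcal I_i|\le d$, where $1\le d\le p$. A *design* chooses $\mathcal I_i$ as a function of $\mathcal U$, the earlier labelled observations and an independent random seed.

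The target is $\tau=a^\top\beta^\star$ for a given unit vector $a$. The main case is $a=e_1$, with minimax risk
$$\mathcal R=\inf_{\text{design},\ \hat\tau}\ \sup_{\mathcal P(s)}\ \mathbb E(\hat\tau-\beta^\star_1)^2 .$$
Throughout, $B=nd$, $L=\lceil\log_2(4B)\rceil$, and
$$\Psi(q,s)=\inf_{k=0,1,2,\dots}q^{1/(k+1)}s^{k/2},\qquad q,s\ge1 .$$
Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $\kappa$. For the upper bounds we assume, with $C_1$ large enough:

(B1) $n\ge L^2$;

(B2) $N\ge C_1B\log(epB)$.

**Remark 1** *Suppose that $\Sigma$ is known and that $\Sigma^{-1}e_1$ has at most $d$ nonzero entries. Then $\beta_1^\star=e_1^\top\Sigma^{-1}S$ can be estimated at the root-$n$ rate by measuring those covariates. The difficulty studied here arises because we make no such assumption.*

### 2.2 Multiscale Semi-supervised Inference Procedure

For $T\subseteq[p]$, let $\Omega_T$ be $(\widehat\Sigma_{T,T})^{-1}$ padded with zeros to a $p\times p$ matrix, with $\Omega_\emptyset=0$. Define
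$$G_T=\Omega_T\widehat\Sigma,\qquad Q_T=I-G_T .$$
Measurements of the covariates in $T$, even if taken on different subjects, estimate the projection coefficient $G_T\beta^\star$. The remainder $Q_T\beta^\star=\sum_{l\notin T}\beta^\star_lQ_Te_l$ is the omitted-variable bias.

As shown below, a set $T$ of size $m$ can be chosen so that every $|a^\top Q_Te_l|$ is at most about $m^{-1/2}$. The squared bias is then about $s/m$ and the variance is about $m/B$, which gives risk $(s/B)^{1/2}$. To do better we must estimate the omitted coefficients that matter most. These are confounded in turn, so we need a sequence of sets.

**Design.** Let $n'=\lfloor n/L^2\rfloor$ and $J=\lfloor\log_2n'\rfloor$. For $0\le j\le J+1$ put $m_j=2^jd$ and $t_j=2^j/n=m_j/B$. Then
$$J+2\le L,\qquad (4L^2)^{-1}\le t_J\le L^{-2}. \tag{2}$$
From $\mathcal U$ we construct sets $T_0\subseteq\dots\subseteq T_J$ with $|T_j|\le m_j$. We abbreviate $\Omega_{T_j},G_{T_j},Q_{T_j}$ to $\Omega_j,G_j,Q_j$, and let $P_j$ be the coordinate projection on $T_j$. Put $U_{-1}=a^\top$, $m_{-1}=1$, and $U_i=P_i$ for $i\ge0$. With $\Lambda=8\kappa^2L^2$, the construction in Section 2.4 ensures that
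$$\|U_iQ_je_l\|^2\le\Lambda m_i/m_k\qquad\text{for }-1\le i\le j\le k\le J,\ \ j\ge0,\ \ l\notin T_k. \tag{3}$$
The *shells* are $\mathcal D_k=T_k\setminus T_{k-1}$ for $0\le k\le J+1$, where $T_{-1}=\emptyset$ and $T_{J+1}=[p]$.

For each $j\le J$, split $T_j$ into $2^j$ blocks of size at most $d$. Measure each block on its own group of $n_j=\lfloor n'/2^j\rfloor$ labelled subjects. For $l\in T_j$, let the $l$-th entry of $\widehat S_j$ be the average of $X_lY$ in the relevant group, and set the other entries to zero. Put $\hat\theta_j=\Omega_j\widehat S_j$.

These groups use at most $n/L$ subjects. The remaining $n''\ge n/2$ subjects form the *main sample*. We divide them equally among the blocks of one set $T_{j_*}$ and discard any remainder. This gives $\widetilde S$ and $\tilde\theta=\Omega_{j_*}\widetilde S$ in the same way. The design depends on $\mathcal U$ but not on the labelled data.

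**Initial estimator.** Define the test vectors
$$\mathcal W=\{e_l:l\in T_J\}\cup\{P_iQ_je_l:0\le i\le j\le J,\ l\in T_J\}$$
and the convex set
$$\mathcal C=\big\{b:\ \|b\|\le2\sqrt\kappa,\ \ |w^\top(\hat\theta_j-G_jb)|\le\nu_j\|w\|\ \text{ for all }w\in\mathcal W,\ 0\le j\le J\big\}.$$
Let $\mathcal T(b)$ keep the $s$ entries of $b$ of largest magnitude in each shell and set the rest to zero. Take $b^{(0)}\in\mathcal C$ and $\hat\beta^{(0)}=\mathcal T(b^{(0)})$. Given $\hat\beta^{(r)}$, take $b^{(r+1)}\in\mathcal C$ such that
$$\|(b^{(r+1)}-\hat\beta^{(r)})_{\mathcal D_k}\|_1^2\le2s\,\varepsilon_{r,k},\qquad0\le k\le J+1, \tag{4}$$
and put $\hat\beta^{(r+1)}=\mathcal T(b^{(r+1)})$. In each step we choose the feasible point of least norm.

**Debiasing.** If $k_*\ge1$, let
$$\hat\tau=a^\top\tilde\theta+a^\top Q_{j_*}\hat\beta^{(k_*-1)}. \tag{5}$$
If $k_*=0$, let $\hat\tau=a^\top\hat\beta^{(0)}$. Finally, truncate $\hat\tau$ to $[-3\sqrt\kappa,3\sqrt\kappa]$. If a required inverse does not exist, a set exceeds its size bound, or a constraint set is empty, the procedure stops and returns zero.

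### 2.3 Tuning Parameter Selection

Let $C_0\ge12\kappa$ be the constant of Lemma 9, and set
$$\nu_j=C_0L^2\sqrt{t_j},\qquad\Gamma=32C_0^2L^6,\qquad s_+=128\Gamma^2s\asymp sL^{12},$$
$$q_+=\min(B,s_+p),\qquad\Psi_+=\Psi(q_+,s_+).$$
The radii in (4) are
$$\varepsilon_{r,k}=H_r\,t_k^{\,r/(r+1)},\qquad H_0=64\kappa q_+/B,\qquad H_r=s_+^{r/2}H_0^{1/(r+1)} .$$
Let $k_*$ attain the infimum defining $\Psi_+$. Let $j_*$ be the least $j\ge0$ with $4L^2m_j\ge\Psi_+$. Since $\Psi_+\le B\le4L^2m_J$, we have
$$j_*\le J,\qquad t_{j_*}\le\max(1/n,\Psi_+/B). \tag{6}$$
The tuning thus uses $s$ and $\kappa$, for which upper bounds suffice.

### 2.4 Numerical Algorithm

**Algorithm 1** (construction of the nested sets). For $k=0,\dots,J$, set $T_k=[p]$ if $m_k\ge p$. Otherwise start from $T=T_{k-1}$ and proceed as follows.

1. Add every $l$ such that $\|U_iQ_je_l\|^2>\Lambda m_i/m_k$ for some $0\le j<k$ and $-1\le i\le j$.
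2. While some $l\notin T$ and some $-1\le i<k$ satisfy $\|U_iQ_Te_l\|^2>\Lambda m_i/m_k$, add the least such $l$ and update $Q_T$.
3. Set $T_k=T$.

Since $s_+^{k_*/2}\le B$, we have $k_*\le2L$. The procedure therefore consists of forward selection and $O(L)$ convex programs of polynomial size.

## 3. Asymptotic Properties

The first two results hold in finite samples.

**Theorem 2** (Upper bound) *Suppose that (B1) and (B2) hold. For every unit vector $a$, the procedure of Section 2 satisfies*
$$\sup_{\mathcal P(s)}\mathbb E(\hat\tau-a^\top\beta^\star)^2\le C\Big(\frac1n+\frac{\Psi_+}{B}\Big).$$
*Hence the interval $\hat\tau\pm\{C(1/n+\Psi_+/B)/\alpha\}^{1/2}$ has coverage at least $1-\alpha$ over $\mathcal P(s)$.*

Because $\Psi_+\le\Psi(B,s_+)$, the bound is uniform in $p$. The dimension matters only through the logarithm in (B2).

For the lower bound, put
$$s_-=\max(1,c_0s/L),\qquad q_-=\min(B,p),\qquad\Psi_-=\Psi(q_-,s_-),$$
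where $c_0=(1-1/\kappa)^2/64$.

**Theorem 3** (Lower bound) *For all $n,d,s,p,N$, every design and every estimator,*
$$\sup_{\mathcal P(s)}\mathbb E(\hat\tau-\beta_1^\star)^2\ge c\Big(\frac1n+\frac{\Psi_-}{B}\Big).$$
*Every interval for $\beta_1^\star$ with coverage at least $3/4$ over $\mathcal P(s)$ has expected length at least $c(1/n+\Psi_-/B)^{1/2}$ under some law with $\beta^\star=0$. Both statements remain true for Gaussian data when the design and the estimator are given $\Sigma$.*

When $p\ge B$ we have $q_+=q_-=B$. The two theorems then differ only through the logarithmic factors in $s_\pm$.

**Corollary 4** *Suppose that $p\ge nd$, that (B1) and (B2) hold, and that $n\to\infty$.*

*(i) If $s\ge B^\gamma$ for a fixed $\gamma>0$, then*
$$\mathcal R\asymp\frac1n+\min_{k\ge0}s^{k/2}B^{-k/(k+1)}$$
*up to a factor $(CL)^{12/\gamma}$. The minimum is attained at $k$ when $s^{k(k+1)/2}\le B\le s^{(k+1)(k+2)/2}$.*

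*(ii) Define*
$$d^*(n,s)=\inf_{k\ge1}n^{1/k}s^{(k+1)/2}=\inf\{sn,\ s^{3/2}n^{1/2},\ s^2n^{1/3},\dots\}.$$
*Then $\mathcal R=O(1/n)$ if $d\ge d^*(n,s_+)$, whereas $n\mathcal R\to\infty$ if $d=o\{d^*(n,s_-)\}$.*

*(iii) Suppose that $\log\log n=o(\log s)$ and $\log s=o(\log n)$, and that $\log d/\sqrt{2\log s\log n}\to\lambda\in[0,\infty)$. Then $\mathcal R=O(1/n)$ if $\lambda>1$, and $n\mathcal R\to\infty$ if $\lambda<1$.*

For example, take $s=n^{1/8}$. Up to logarithms, $n^{9/16}$ covariates per subject are necessary and sufficient for the root-$n$ rate. The threshold in (iii) is smaller than every power of $n$ and larger than every power of $s\log n$.

Above the threshold we have $j_*=0$, so the whole main sample is measured on the single set $T_0$. Let $v=\Omega_0e_1$, and let $\hat\sigma^2$ be the sample variance of $(v^\top X)Y$ in the main sample.

**Theorem 5** (Asymptotic normality) *Let $a=e_1$. Consider any sequence of laws in $\mathcal P(s)$ for which $\epsilon$ is independent of $X$ and has variance bounded away from zero. Suppose that $n\to\infty$, that (B1) holds, that $B\log(epB)=o(N)$, and that $\Psi_+=o(d)$. Then*
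$$\sqrt{n''}\,(\hat\tau-\beta_1^\star)/\hat\sigma\ \to\ N(0,1)$$
*in distribution, $n''/n\to1$, and $\hat\sigma=O_p(1)$. The condition $\Psi_+=o(d)$ holds whenever $d^*(n,s_+)=o(d)$.*

Thus $\hat\tau\pm z_{\alpha/2}\hat\sigma/\sqrt{n''}$, with $z_{\alpha/2}$ the upper normal quantile, is an asymptotically exact confidence interval. The last result shows that it is essential to let the design depend on data.

**Proposition 6** *Let $s,p\ge2$, and suppose that the sets $\mathcal I_i$ depend only on the random seed. Then every estimator of $\beta_1^\star$, even one that is given $\Sigma$, has maximal risk at least $c\min(1,p/B)$ over $\mathcal P(s)$. In particular, the root-$n$ rate requires $d\gtrsim p$ as $n\to\infty$.*

## 4. Concluding Remarks

Unlabelled data can be used to link blocks that were measured on different subjects, and also to choose those blocks. Under our conditions the second use removes the dimension from the labelled measurement cost of estimating one coefficient.

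The results have several limits.

- The upper bounds concern planned missingness in which any $d$ covariates may be selected. They do not apply to patterns imposed on the analyst.
- When $p<B$, the two bounds involve $\min(B,s_+p)$ and $p$ respectively. Besides logarithms, this leaves a gap of at most $s^{1/(k+1)}$ in the $k$-th term.
- We do not claim that (B2) is necessary.
- The constants and the powers of $L$ have not been optimised, and we report no numerical study. Practical use would need a less conservative tuning rule.

## Appendix A. Preliminary

Put $K=2\kappa$. Lemmas 7–11 assume (A1)–(A3), (B1) and (B2).

We use the bound $\|WW'\|_{\psi_1}\le\|W\|_{\psi_2}\|W'\|_{\psi_2}$ and Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). The latter states that, for independent centred variables $\xi_i$ and $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_i\xi_i\Big|\le C\Big\{\Big(x\sum_i\|\xi_i\|_{\psi_1}^2\Big)^{1/2}+x\max_i\|\xi_i\|_{\psi_1}\Big\}. \tag{7}$$

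**Lemma 7** *The following event $\mathcal E_0$ has probability at least $1-1/B$. Every principal submatrix of $\widehat\Sigma$ of order at most $2B$ has its eigenvalues in $[1/K,K]$, and*
$$\|(\widehat\Sigma-\Sigma)\beta^\star\|_\infty\le\eta:=C\sqrt{\log(epB)/N}\le B^{-1/2}.$$

**Proof** There are at most $p^{2B}$ supports of size $\min(2B,p)$. The unit sphere on each support has a $1/4$-net with at most $9^{2B}$ points. By (7), a net point $w$ violates $|w^\top(\widehat\Sigma-\Sigma)w|\le1/(4\kappa)$ with probability at most $2e^{-cN}$. By (B2), with probability at least $1-1/(2B)$ there is no violation. The corresponding submatrices of $\widehat\Sigma-\Sigma$ then have norm at most $1/(2\kappa)$, which gives the first claim.

For the second claim, apply (7) to the variables $X_lX^\top\beta^\star$ with $x=\log(4pB)$, and take a union bound over $l$. ∎

**Lemma 8** *On $\mathcal E_0$, Algorithm 1 returns sets that satisfy $|T_k|\le m_k$ and (3).*

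**Proof** Let $|T|\le m_J$. The matrix $G_T$ is the orthogonal projection on the vectors supported in $T$, for the semi-inner product defined by $\widehat\Sigma$. Hence, for any $b$ with at most $m_J$ nonzero entries,
$$\|Q_Tb\|^2\le K(Q_Tb)^\top\widehat\Sigma Q_Tb\le Kb^\top\widehat\Sigma b\le K^2\|b\|^2. \tag{8}$$

We prove the size bound by induction on $k$. It is trivial if $m_k\ge p$. Otherwise the induction hypothesis gives $\|U_i\|_F^2\le m_i$ for $i<k$.

In Step 1, fix a pair $(i,j)$, and let $F$ be any set of at most $m_J$ indices selected by this pair. By (8),
$$|F|\,\Lambda m_i/m_k\le\sum_{l\in F}\|U_iQ_je_l\|^2\le K^2\|U_i\|_F^2\le K^2m_i .$$
Thus $|F|\le m_k/(2L^2)<m_J$. It follows that the pair selects at most $m_k/(2L^2)$ indices in all.

In Step 2, write $g=Q_Te_l$. The block inversion formula gives
$$\Omega_{T\cup\{l\}}=\Omega_T+\frac{gg^\top}{g^\top\widehat\Sigma g},\qquad g^\top\widehat\Sigma g\le\widehat\Sigma_{ll}\le K .$$
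As long as $|T|\le m_k+1$, the quantity $\operatorname{tr}(U_i\Omega_TU_i^\top)$ is therefore nondecreasing and lies in $[0,Km_i]$. Each addition caused by $i$ raises it by more than $\Lambda m_i/(Km_k)$. So $i$ causes at most $m_k/(2L^2)$ additions in this range.

There are $k(k+3)/2$ pairs in Step 1 and $k+1$ values of $i$ in Step 2. Their total is at most $(k+2)^2\le L^2$. At most $m_k/2$ indices are therefore added to $T_{k-1}$, and the size never exceeds $m_k$.

Property (3) is vacuous if $T_k=[p]$. Otherwise it follows from Step 1 when $j<k$, from the stopping rule of Step 2 when $i<j=k$, and from (8) when $i=j=k$. ∎

**Lemma 9** *If $C_0$ is large enough, the event $\mathcal E=\mathcal E_0\cap\{\beta^\star\in\mathcal C\}$ has probability at least $1-2/B$.*

**Proof** Condition on $\mathcal U$ and assume $\mathcal E_0$. For $w\in\mathcal W$, the vector $v=\Omega_jw$ is supported in $T_j$ and satisfies $\|v\|\le K\|w\|$. We have
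$$w^\top(\hat\theta_j-G_j\beta^\star)=v^\top(\widehat S_j-S)+v^\top(\Sigma-\widehat\Sigma)\beta^\star .$$
The second term is at most $\sqrt{m_j}\,\|v\|\eta\le K\sqrt{t_j}\,\|w\|$ in absolute value.

The first term is a sum of independent centred variables, one for each subject. A subject measured on block $I$ contributes a variable of $\psi_1$-norm at most $C\|v_I\|/n_j$. The blocks are disjoint, so the squares of these norms sum to at most $C\|v\|^2/n_j$. Also $n_j\ge1/(4L^2t_j)$. By (7) with $x=3L$, the first term is at most $CL^2\sqrt{t_j}\,\|w\|$ in absolute value, except with probability $2e^{-3L}$.

There are at most $L^3m_J\le LB$ pairs $(w,j)$, and $2LBe^{-3L}\le1/B$. ∎

The next lemma is the main step of the upper bound. It controls the error on all of $T_i$. Yet its variance term $t_j$ is that of a single coordinate, with no factor $s$ or $|T_i|$.

**Lemma 10** *Assume (3), and let $H>0$ and $0\le\alpha<1$. Suppose that $h\in\mathbb R^p$ satisfies*
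$$|w^\top G_jh|\le2\nu_j\|w\|\quad(w\in\mathcal W,\ 0\le j\le J),\qquad\|h_{\mathcal D_k}\|_1^2\le8sHt_k^\alpha\quad(0\le k\le J+1).$$
*Then, for all $0\le i\le j\le J$,*
$$\|P_ih\|^2\le\Gamma\big(t_j+sHt_it_j^{\alpha-1}\big).$$

**Proof** Fix $i$. For $i\le u\le J$ put
$$y_u=P_iG_uh=P_ih-P_iQ_uh,\qquad A_u=4L\big(\Lambda sHt_it_u^{\alpha-1}\big)^{1/2}.$$
We have $P_iQ_uh=\sum_{l\notin T_u}h_lP_iQ_ue_l$. If $l\in\mathcal D_k$ with $k>u$, then $l\notin T_{k-1}$, so (3) gives $\|P_iQ_ue_l\|^2\le2\Lambda t_i/t_k$. Hence
$$\sum_{l\notin T_u}|h_l|\,\|P_iQ_ue_l\|\le\sum_{k=u+1}^{J+1}\big(16\Lambda sHt_it_k^{\alpha-1}\big)^{1/2}\le A_u. \tag{9}$$
The terms with $l\notin T_J$ contribute at most $A_J$ to this sum. In every other term, $P_iQ_ue_l$ belongs to $\mathcal W$. Similarly, $P_ih=\sum_{l\in T_i}h_le_l$, and
$$\sum_{l\in T_i}|h_l|\le L(8sHt_i^\alpha)^{1/2}\le A_i .$$

Define the increments
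$$\Delta_i=y_i,\qquad\Delta_u=y_u-y_{u-1}=P_iQ_{u-1}h-P_iQ_uh\quad(u>i).$$
Since $A_{u-1}\le\sqrt2A_u$, the preceding bounds show that each increment has a representation
$$\Delta_u=\sum_wc_ww+\zeta,\qquad\sum_w|c_w|\,\|w\|\le3A_u,\qquad\|\zeta\|\le2A_J,$$
where the sum runs over vectors $w\in\mathcal W$ supported in $T_i$.

For such $w$ we have $w^\top y_u=w^\top G_uh$, and so $|w^\top\Delta_u|\le4\nu_u\|w\|$. Taking the inner product of the representation with $\Delta_u$ gives
$$\|\Delta_u\|^2\le12A_u\nu_u+2A_J\|\Delta_u\|.$$
Therefore $\|\Delta_u\|\le(12A_u\nu_u)^{1/2}+2A_J$.

The product $A_u\nu_u$ is proportional to $t_u^{\alpha/2}$, so it is nondecreasing in $u$. Also $A_J\le A_j$. Thus $\|\Delta_u\|\le4(A_j+\nu_j)$ for $i\le u\le j$.

Finally, $P_ih=\sum_{u=i}^j\Delta_u+P_iQ_jh$. By (2) and (9), $\|P_ih\|\le4L(A_j+\nu_j)$. It follows that
$$\|P_ih\|^2\le32L^6\big(C_0^2t_j+128\kappa^2sHt_it_j^{\alpha-1}\big).$$
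This proves the claim because $C_0\ge12\kappa$. ∎

**Lemma 11** *On $\mathcal E$, all the constraint sets of Section 2.2 are nonempty, $\|\hat\beta^{(0)}-\beta^\star\|^2\le H_0$, and*
$$\|(\hat\beta^{(r)}-\beta^\star)_{\mathcal D_k}\|^2\le\varepsilon_{r,k}\qquad(r\ge0,\ 0\le k\le J+1). \tag{10}$$

**Proof** On each shell, $\mathcal T(b)$ is a best $s$-sparse approximation to $b$. Hence
$$\|(\mathcal T(b)-\beta^\star)_{\mathcal D_k}\|\le2\|(b-\beta^\star)_{\mathcal D_k}\|, \tag{11}$$
and the vector on the left has at most $2s$ nonzero entries. In particular,
$$\|\mathcal T(b)-\beta^\star\|^2\le64\kappa\qquad\text{for }b\in\mathcal C. \tag{12}$$

*Step 1: the case $r=0$.* If $q_+=B$, the claim is (12). Otherwise $p<B/s_+\le m_J$. Let $j_p$ be the least $j\ge0$ with $m_j\ge p$. Then $t_{j_p}\le2p/B$, $T_{j_p}=[p]$ and $G_{j_p}=I$. So $\|b^{(0)}-\beta^\star\|_\infty\le2\nu_{j_p}$.

Suppose that $\mathcal T$ discards an index $l$ with $\beta_l^\star\ne0$. Then it keeps an index $l'$ in the same shell with $\beta^\star_{l'}=0$. This gives $|b_l^{(0)}|\le|b^{(0)}_{l'}|\le2\nu_{j_p}$ and $|\beta^\star_l|\le4\nu_{j_p}$. Consequently,
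$$\|\hat\beta^{(0)}-\beta^\star\|^2\le32sL\nu_{j_p}^2\le64C_0^2L^5sp/B\le H_0 .$$

*Step 2: the induction.* Assume (10) for $r$, and put $\alpha=r/(r+1)$. By the Cauchy–Schwarz inequality, $\beta^\star$ is feasible in (4). Therefore $h=b^{(r+1)}-\beta^\star$ satisfies the hypotheses of Lemma 10 with $H=H_r$.

Fix a nonempty shell $\mathcal D_i$ and let $\xi=\varepsilon_{r+1,i}$. The definition of $H_r$ gives
$$\xi^{2-\alpha}=s_+H_rt_i. \tag{13}$$
We also have $t_i\le H_0$. This is clear if $q_+=B$, and otherwise it follows from $i\le j_p$. Hence $\xi\ge s_+^{1/2}t_i\ge8\Gamma t_i$.

If $\xi\ge8\Gamma t_J$, then $\xi\ge64\kappa$ by (2), and (12) proves the claim. This case includes $i=J+1$.

Otherwise there is a $j$ with $i\le j\le J$ and $\xi/(16\Gamma)<t_j\le\xi/(8\Gamma)$. By (11), Lemma 10 and (13),
$$\|(\hat\beta^{(r+1)}-\beta^\star)_{\mathcal D_i}\|^2\le4\Gamma t_j+4\Gamma sH_rt_it_j^{\alpha-1}\le\frac\xi2+64\Gamma^2sH_rt_i\,\xi^{\alpha-1}=\xi .\qquad∎$$

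We turn to the lower bound. Let $\Sigma$ satisfy (A2). Let $h$ be $s$-sparse, put $z=\Sigma h$, and suppose that $\kappa\|z\|^2\le1/2$. Then $h^\top\Sigma h\le1/2$. Let $\mathbb P_h$ be the law with $X\sim N(0,\Sigma)$, $\beta^\star=h$, and independent error $\epsilon\sim N(0,1-h^\top\Sigma h)$. Under this law $Y\sim N(0,1)$, and $\mathbb P_h\in\mathcal P(s)$.

For a given design, let $\mu_l$ be the expected number of labelled measurements of covariate $l$ under $\mathbb P_0$. Then $\mu_l\le n$ and $\sum_l\mu_l\le B$.

**Lemma 12** *If also $\kappa\sum_l\mu_lz_l^2\le1/100$, then every estimator of $\beta_1^\star$ has risk at least $h_1^2/10$ under $\mathbb P_0$ or $\mathbb P_h$. Every interval with coverage at least $3/4$ under both laws has expected length at least $2|h_1|/5$ under $\mathbb P_0$.*

**Proof** Consider one subject measured on a set $I$. Put $x^2=z_I^\top\Sigma_{I,I}^{-1}z_I\le\kappa\|z_I\|^2\le1/2$. After whitening and rotating $X_I$, the two laws differ only in the correlation between $Y$ and one coordinate, which is $0$ or $x$. The Kullback–Leibler divergence of the first law from the second is
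$$\frac{x^2}{1-x^2}+\frac12\log(1-x^2)\le2\kappa\|z_I\|^2 .$$
The unlabelled data and the seed have the same distribution under both laws. By the chain rule, the divergence for the whole experiment is at most $2\kappa\sum_l\mu_lz_l^2\le1/50$. By Pinsker's inequality, the total variation distance is at most $1/10$.

Under one of the two laws, the estimator therefore errs by at least $|h_1|/2$ with probability at least $9/20$. Under $\mathbb P_0$, the interval contains both $0$ and $h_1$ with probability at least $1-1/4-1/4-1/10=2/5$. ∎

The construction below uses the following result of Marcus et al. (2018, Theorem 1.1). For all integers $D\ge3$ and $M\ge2$, some sum of $D$ permutation matrices of order $M$ has norm at most $2\sqrt{D-1}$ on the orthogonal complement of the all-ones vector $\mathbf 1$. Put $\rho=(1-1/\kappa)/4$.

**Lemma 13** *Suppose that $s_->1$. Put $D=\lfloor s/L\rfloor$, $\bar s=\rho^2D$ and $F=\Psi(q_-,\bar s)/4$, and suppose that $F\ge2$. Then there are a matrix $\Sigma$ satisfying (A2) and a random $s$-sparse vector $h$ such that, with $z=\Sigma h$,*
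$$h_1^2=\frac{\rho^2F}{100\kappa B},\qquad\|z\|^2\le\frac1{100\kappa},\qquad\max_l\mathbb Ez_l^2\le\frac1{100\kappa B}.$$
*The first two relations hold for every realisation of $h$.*

**Proof** Since $s_->1$, we have $D\ge64$ and $\bar s\ge2s_->2$.

*Step 1: the layers.* Let $k\ge0$ be the least integer with $F/\bar s^k\le D$. Put $M_0=1$ and $M_i=\lceil F/\bar s^{\,i-1}\rceil$ for $1\le i\le k+1$.

We have $F/\bar s^k\ge2$. For $k=0$ this is assumed, and for $k\ge1$ minimality gives $F/\bar s^k>\rho^{-2}$. Thus $2\le M_i\le2F/\bar s^{\,i-1}$ for $i\ge1$, and $M_{k+1}\le D$.

For $0\le i\le k+1$, layer $i$ is the space $\mathbb R^{M_0}\otimes\dots\otimes\mathbb R^{M_i}$, of dimension $V_i=M_0\cdots M_i$. Put $V_{-1}=1$. Since $4F\le q_-^{1/(k+1)}\bar s^{k/2}$,
$$\sum_{i=0}^{k+1}V_i\le2V_{k+1}\le2(2F)^{k+1}\bar s^{-k(k+1)/2}\le q_-. \tag{14}$$
So the layers can be placed on disjoint sets of coordinates of $\mathbb R^p$, with layer $0$ on the first coordinate. Also $2^{k+2}\le2V_{k+1}\le B$, which gives $k+2\le L$.

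*Step 2: the covariance matrix.* Let $u_i=\mathbf 1/\sqrt{M_i}\in\mathbb R^{M_i}$. For $1\le i\le k$, let $\sqrt D\,\mathbf A_i$ be a sum of $D$ permutation matrices of order $M_i$ as in the quoted result. Put $\bar{\mathbf A}_i=\mathbf A_i-\sqrt D\,u_iu_i^\top$. Then
$$\|\bar{\mathbf A}_i\|\le2,\qquad\bar{\mathbf A}_i^\top\mathbf A_i=\bar{\mathbf A}_i^\top\bar{\mathbf A}_i,\qquad u_i^\top\mathbf A_ie_\omega=\sqrt{D/M_i}\quad(\omega\in[M_i]).$$
Set $\mathbf A_0=\bar{\mathbf A}_0=1$. For $0\le i\le k$, define a map from layer $i+1$ to layer $i$ by
$$W_i=\rho\,I_{V_{i-1}}\otimes\bar{\mathbf A}_i\otimes u_{i+1}^\top .$$
Let $W$ be the $p\times p$ matrix with these blocks and zeros elsewhere, and let $\Sigma=I+W+W^\top$. The blocks occupy disjoint rows and disjoint columns, so $\|W\|\le2\rho$. Hence $\|\Sigma-I\|\le1-1/\kappa$, and (A2) holds.

*Step 3: the random vector.* Draw $\omega_i$ uniformly from $[M_i]$, independently for $0\le i\le k$. Put $f_{-1}=1$ and $f_i=e_{\omega_0}\otimes\dots\otimes e_{\omega_i}$. Let $\delta^2=\rho^2F/(100\kappa B)$, and define the amplitudes
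$$a_0=\delta,\qquad a_i=-a_{i-1}\sqrt{M_i/\bar s}\quad(1\le i\le k),\qquad a_{k+1}=-a_k/\rho .$$
The vector $h$ vanishes outside the layers, and its components in the layers are
$$h^{(i)}=a_i\,f_{i-1}\otimes\mathbf A_ie_{\omega_i}\quad(0\le i\le k),\qquad h^{(k+1)}=a_{k+1}\,f_k\otimes u_{k+1}.$$
Each component has at most $D$ nonzero entries. So $\|h\|_0\le(k+2)D\le s$, and $h_1=\delta$.

*Step 4: cancellation.* The choice of amplitudes gives
$$W_ih^{(i+1)}=-a_i\,f_{i-1}\otimes\bar{\mathbf A}_ie_{\omega_i},\qquad0\le i\le k .$$
Hence $z^{(0)}=h^{(0)}+W_0h^{(1)}=0$. For $1\le i\le k+1$,
$$h^{(i)}+W_ih^{(i+1)}=-\frac{a_{i-1}}\rho\,f_{i-1}\otimes u_i,$$
where the second term on the left is absent if $i=k+1$. Adding $W_{i-1}^\top h^{(i-1)}$ yields
$$z^{(i)}=a_{i-1}\,(Z_{i-1}f_{i-1})\otimes u_i,\qquad Z_{i-1}=\rho\,I_{V_{i-2}}\otimes\bar{\mathbf A}_{i-1}^\top\bar{\mathbf A}_{i-1}-\rho^{-1}I .$$
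The eigenvalues of $Z_{i-1}$ lie in $[-1/\rho,\,4\rho-1/\rho]$, so $\|Z_{i-1}\|\le1/\rho$.

The vector $f_{i-1}$ is uniform on the standard basis of layer $i-1$. Each coordinate of $Z_{i-1}f_{i-1}$ therefore has second moment at most $1/(\rho^2V_{i-1})$. Moreover $a_{i-1}^2=\delta^2V_{i-1}/\bar s^{\,i-1}$. For every coordinate $l$ of layer $i$ we conclude that
$$\mathbb Ez_l^2\le\frac{a_{i-1}^2}{\rho^2V_i}=\frac{\delta^2}{\rho^2\bar s^{\,i-1}M_i}\le\frac{\delta^2}{\rho^2F}=\frac1{100\kappa B}.$$
The same calculation gives $\|z^{(i)}\|^2\le a_{i-1}^2/\rho^2\le V_i/(100\kappa B)$ for every realisation. Outside the layers $z$ vanishes. Summing over $i$ and using (14) completes the proof. ∎

## Appendix B. Proofs for Main Text

**Proof of Theorem 2.** By truncation and Lemma 9, the complement of $\mathcal E$ contributes at most $50\kappa/B\le50\kappa/n$ to the risk. Truncation cannot increase the error, so on $\mathcal E$ we may ignore it. If $k_*=0$, then $\Psi_+=q_+$, and Lemma 11 bounds the squared error by $64\kappa\Psi_+/B$.

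Now let $k_*\ge1$. Write $j=j_*$, $r=k_*-1$ and $v=\Omega_ja$. By (5),
$$\hat\tau-\tau=v^\top(\widetilde S-S)+R_1+R_2, \tag{15}$$
where
$$R_1=v^\top(\Sigma-\widehat\Sigma)\beta^\star,\qquad R_2=a^\top Q_j(\hat\beta^{(r)}-\beta^\star).$$

*Step 1: the leading term and $R_1$.* On $\mathcal E_0$ we have $\|v\|\le K$. Each block of $T_j$ receives at least $1/(4t_j)$ subjects of the main sample. Given $\mathcal U$, the leading term therefore has mean zero and variance at most $Ct_j$. Also
$$|R_1|\le K\sqrt{m_j}\,\eta\le K\sqrt{t_j}. \tag{16}$$

*Step 2: the term $R_2$.* For $l\in T_j$ we have $Q_je_l=0$. For $l\in\mathcal D_k$ with $k>j$, property (3) with $i=-1$ gives $|a^\top Q_je_l|^2\le2\Lambda/(Bt_k)$. By Lemma 11,
$$R_2^2\le\Big\{\sum_{k=j+1}^{J+1}\Big(\frac{2\Lambda}{Bt_k}\cdot2s\,\varepsilon_{r,k}\Big)^{1/2}\Big\}^2\le\frac{4L^2\Lambda s}B\,H_r\,t_j^{-1/k_*}.$$
We have $m_j\ge\Psi_+/(4L^2)$ and $\Psi_+^{(k_*+1)/k_*}=q_+^{1/k_*}s_+^{(k_*+1)/2}$. Hence
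$$H_rt_j^{-1/k_*}=s_+^{(k_*-1)/2}\Big(\frac{64\kappa q_+}{m_j}\Big)^{1/k_*}\le256\kappa L^2\,\frac{\Psi_+}{s_+}.$$
It follows that
$$R_2^2\le2^{13}\kappa^3L^6\,\frac s{s_+}\cdot\frac{\Psi_+}B\le\frac{\Psi_+}B. \tag{17}$$

Combining these bounds with (6) proves the risk bound. The coverage statement follows from Markov's inequality. ∎

**Proof of Theorem 3.** First apply Lemma 12 with $\Sigma=I$ and $h=(100\kappa n)^{-1/2}e_1$. This gives the terms in $1/n$. Since $B\ge n$, it proves the theorem whenever $\Psi_-\le8$. That includes the case $s_-=1$, in which $\Psi_-=1$.

Otherwise $s_->1$, and $F\ge\Psi_-/4>2$ because $\bar s\ge s_-$. Take $\Sigma$ and $h$ from Lemma 13. The numbers $\mu_l$ are computed under $\mathbb P_0$, so they do not depend on $h$. Hence
$$\mathbb E\Big(\kappa\sum_l\mu_lz_l^2\Big)\le\frac1{100}.$$
Some realisation of $h$ therefore satisfies the hypotheses of Lemma 12, and it has $h_1^2\ge c\Psi_-/B$. Taking the larger of the two lower bounds proves both claims.

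Each comparison is between Gaussian laws with a common $\Sigma$. Revealing $\Sigma$ therefore does not affect the argument. ∎

**Proof of Corollary 4.** Here $q_+=q_-=B$.

(i) A minimiser $k$ in $\Psi(B,s)$ satisfies $s^{k/2}\le B$, so $k\le2/\gamma$. Thus $\Psi_+\le(s_+/s)^{1/\gamma}\Psi(B,s)$. For large $n$ we have $s_-\ge B^{\gamma/2}$, and the same reasoning gives $\Psi(B,s)\le(s/s_-)^{2/\gamma}\Psi_-$. Now apply Theorems 2 and 3. The last statement holds because the $k$-th term is at most the $(k-1)$-th exactly when $B\ge s^{k(k+1)/2}$.

(ii) For any $s'\ge1$,
$$\frac{\Psi(B,s')}d=\min\Big\{n,\ \inf_{k\ge1}\Big(\frac{n^{1/k}s'^{\,(k+1)/2}}d\Big)^{k/(k+1)}\Big\}. \tag{18}$$
Put $x=d^*(n,s')/d$. The right side of (18) is at most $\sqrt x$ if $x\le1$, and at least $\min(n,\sqrt x)$ if $x\ge1$. Use $s'=s_+$ in Theorem 2 and $s'=s_-$ in Theorem 3.

(iii) For $s'>1$,
$$\sqrt{2\log s'\log n}\le\log d^*(n,s')\le\sqrt{2\log s'\log n}+\log s'.$$
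The lower bound is the arithmetic–geometric mean inequality. The upper bound follows by taking $k=\lceil(2\log n/\log s')^{1/2}\rceil$. Under the hypotheses $L\asymp\log n$, so $\log s_\pm\sim\log s$. The claim now follows from (ii). ∎

**Proof of Theorem 5.** Since $\Psi_+=o(d)$ and $q_+\ge d$, for large $n$ we have $j_*=0$ and $k_*\ge1$. Also $d\ge\Psi_+\ge s_+^{1/2}>\Lambda$.

Work on $\mathcal E_0$. If $1\notin T_0$, then $e_1^\top Q_0e_1=1$, which contradicts (3) with $i=-1$ and $j=k=0$. So $1\in T_0$, and $v=\Omega_0e_1$ satisfies $1/K\le\|v\|\le K$.

Given $\mathcal U$, the leading term of (15) is a centred average of $n''$ independent copies of $(v^\top X)Y$. This variable has bounded $\psi_1$-norm. Conditioning on $X$ shows that its variance is at least $\operatorname{Var}(\epsilon)\,v^\top\Sigma v$, which is bounded away from zero. The Berry–Esseen theorem gives asymptotic normality, and Chebyshev's inequality shows that $\hat\sigma^2$ is ratio-consistent for this variance. Both bounds are uniform over $\mathcal U$ in $\mathcal E_0$.

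By (16) and (17), on $\mathcal E$,
$$\sqrt n\,(|R_1|+|R_2|)\le K\sqrt B\,\eta+\sqrt{\Psi_+/d}\to0 .$$
We have $\mathbb P(\mathcal E)\to1$ and $n''\ge n(1-1/L)$. The truncation is inactive with probability tending to one, because $|\beta_1^\star|\le2\sqrt\kappa$. Slutsky's lemma gives the limit. The last assertion follows from (18) and $\Psi_+\le\Psi(B,s_+)$. ∎

**Proof of Proposition 6.** The numbers $\mu_l$ do not depend on $\Sigma$. Choose $l\ne1$ with $\mu_l\le B/(p-1)$, and let
$$\Sigma=I+\rho(e_1e_l^\top+e_le_1^\top),\qquad h=\delta(e_1-e_l/\rho),\qquad\delta^2=\frac{\rho^2}{100\kappa}\min\Big(1,\frac{p-1}B\Big).$$
Then $z=\Sigma h=\delta(\rho-1/\rho)e_l$. So $\kappa\|z\|^2\le1/100$ and $\kappa\mu_lz_l^2\le1/100$, and Lemma 12 applies. ∎
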